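# How Cheap Can Contexts Be? Solving Contextual Linear Bandits from √T Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanna, Yang and Fragouli showed that a stochastic contextual linear bandit can be solved by a learner that only chooses parameters and receives rewards. Their method uses contexts to estimate the mean greedy action of each parameter, and it consumes a number of contexts linear in the horizon $T$. We ask how many contexts the learner must actually see. With $n$ contexts, dimension $d\ge C\log^2T$ and bounded mean rewards, we show that the minimax regret is

$$\min\{T,\ d\sqrt T+dT/n\}$$

up to logarithmic factors. Earlier bounds decay as $1/\sqrt n$. Thus about $\sqrt T$ contexts are necessary and sufficient for regret $\tilde O(d\sqrt T)$. The upper bound holds even for adversarial contexts, and for stochastic contexts it needs only unlabeled samples. The lower bound holds for i.i.d. contexts with at most two actions. We also obtain bounds for limited reward feedback, misspecification, sparsity and local privacy.

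## 1 Introduction

In a contextual linear bandit, round $t$ presents an action set $\mathcal A_t\subset\mathbb R^d$, called the context. An action $a\in\mathcal A_t$ has mean reward $\langle a,\theta_\star\rangle$, where $\theta_\star$ is unknown. Often the party that acts is not the party that learns. For example, a server sends ranking weights to a phone, the phone ranks items using local data, and the server learns only whether there was a click. Uploading the local data is expensive and intrusive, so it should be rare.

The reduction of Hanna, Yang and Fragouli [1] fits this picture. For contexts drawn from a distribution $\mathcal D$, acting greedily for $\theta$ earns mean reward $\langle g(\theta),\theta_\star\rangle$, where

$$g(\theta)=\mathbb E_{\mathcal A\sim\mathcal D}\Big[\arg\max_{a\in\mathcal A}\langle a,\theta\rangle\Big].$$

A learner that knows $g$ faces a linear bandit and needs no contexts. Otherwise, [1] estimates $g$ to accuracy about $1/\sqrt T$, which takes a constant fraction of all the contexts. We determine how many are needed.

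| Source | Context model | Contexts seen | Regret |
|---|---|---|---|
| [5, 6] | adversarial | $T$ | $\tilde O(d\sqrt T)$ |
| [1] | i.i.d. | $\Theta(T)$ | $O(d\sqrt{T\log T})$ |
| Analysis of [1] with $n$ samples | i.i.d. | $n$ | $\tilde O(d\sqrt T+dT/\sqrt n)$ |
| [3] | i.i.d., $K$ actions | $n$ | $\tilde O(d\sqrt T+dT\sqrt{\log(K)/n})$ |
| **Theorem 1** | adversarial or i.i.d. | $n$ | $O(d\sqrt{T\log T}+dT\log(T)/n)$ |
| **Theorem 2** | i.i.d., two actions | $n$ | $\tilde\Omega(\min\{T,dT/n\})$ |

*Table 1. Our bounds are in expectation, while those of [1, 5] hold with high probability. The bound of [3] also allows adversarial losses.*

### 1.1 Our Results

#### The Trade-off

**Informal Statement of Theorem 1.** *A learner that sees all rewards and at most $n$ randomly chosen contexts can achieve regret $\tilde O(d\sqrt T+dT/n)$ using only greedy policies, even against adaptively chosen contexts.*

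**Informal Statement of Theorem 2.** *If $d\ge C\log^2T$, every learner that sees at most $n$ contexts has regret $\tilde\Omega(\min\{T,dT/n\})$ on some i.i.d. instance, whatever policies it uses.*

The bounds match in $d$, $T$ and $n$ under the normalization $|\langle a,\theta\rangle|\le1$. Under the stronger assumption of [1] that actions and parameters lie in the Euclidean unit ball, our lower bound is smaller by at most a factor $\sqrt d$.

#### Implications and Related Work

**• The Number of Contexts.**

**Our Contribution [Corollaries 1 and 2].** The regret order $d\sqrt{T\log T}$ of [1] is attained with $\lceil\sqrt{T\log T}\rceil$ contexts. For stochastic contexts, these can all be collected in one initial epoch.

**Related Work.** As [1] observes, a two-epoch version of their reduction would need a first epoch of linear length. For unknown $\mathcal D$, the scheme of [2] transmits about $5d$ bits for every context. The reduction was made oracle-efficient and extended to adversarial losses in [3], and extended to Markov contexts in [4]. To our knowledge, neither the rate $1/n$ nor a lower bound in terms of $n$ was known. In [13, 14], contexts are hidden from the party that acts, which is a different problem.

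**• Limited Reward Feedback.**

**Our Contribution [Corollary 3].** With $k$ rewards and $n$ contexts, the optimal regret per round is $\min\{1,d/\sqrt k+d/n\}$ up to logarithms. A learner therefore needs only the square root of the number of rewards in contexts.

**Related Work.** Importance weighting of randomly observed rounds comes from label-efficient prediction [7]. There the rate is $1/\sqrt n$ in general and $1/n$ when some expert has small loss. We make no small-loss assumption.

**• Misspecification, Sparsity and Privacy.**

**Our Contribution [Corollary 4].** The bounds of [1] for known misspecification and for sparsity persist, in expectation and up to logarithms, at an additive cost $\tilde O(dT/n)$. With a small public sample of contexts, one noisy scalar per user suffices for locally private learning.

### 1.2 Technical Overview

From $n$ contexts, $g(\theta)$ can generally be estimated only to accuracy $1/\sqrt n$. We therefore do not estimate it. We maintain a distribution $\mu$ over parameters and update it by a full-information online algorithm. Each round assigns a score to every parameter. The score is the sum of a term that uses only the reward and a term that uses only the context, so the two observations need not be paired.

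Let $\rho$ be the regret that $\mu$ predicts for itself: the mean loss from acting on one draw from $\mu$ when an independent draw is the true parameter. The score has three properties:

1. Its expectation at $\theta_\star$ is the actual regret of the round.
2. Its average under $\mu$ is $-\rho$.
3. Its context term has squared size $O(\rho)$, in the local norms of our regularizer.

Observing the context with probability $p$ multiplies the last quantity by $1/p$. With a learning rate of order $p$, the resulting cost is canceled by the $-\rho$ in property 2. Only the regularization penalty $\tilde O(d/p)$ remains.

Several ingredients are borrowed. The reward term is a one-point gradient estimate, as in [10]. Favoring optimistic parameters follows Feel-Good Thompson Sampling [6], and comparing two independent draws goes back to [11]. Log-determinant regularization with a quadratic bonus is used in [8, 9] for distributions over actions. The new ingredient is the score and its cancellation property.

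For the lower bound, we use the fact that rewards measure only the product of a context's probability and its mean reward. We make this product look like a positive constant to every policy the learner tries, although it is negative on a hidden set. Hiding information in such a product by controlling its Fourier coefficients is an idea of Feldman [12], who used it for correlational queries. We give a construction with exponentially small coefficients and plant many rare copies of it, most of which $n$ contexts will miss.

### 1.3 Paper Organization

Section 2 defines the model. Section 3 gives the algorithm and the two main theorems, and Section 4 derives their implications. Complete proofs of the theorems are in the appendices.

## 2 Notation and Models

**Notation.** The letters $c,C,T_0$ denote positive universal constants, and $\tilde O,\tilde\Omega$ hide logarithmic factors. For a distribution $\mu$ and a function $u$ on a finite set, $\langle\mu,u\rangle=\mathbb E_\mu u$. Throughout, $T\ge2$ and $1\le n\le T$.

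**Contextual Linear Bandits.** A *domain* is a known pair of compact sets $\mathbb A,\Theta\subset\mathbb R^d$ with $|\langle a,\theta\rangle|\le1$ on $\mathbb A\times\Theta$. Two Euclidean unit balls are an example. A context is a nonempty compact subset of $\mathbb A$. A policy maps each context to a distribution over its actions. In round $t$:

1. The learner sends a policy to an agent.
2. The agent receives $\mathcal A_t$ and draws $a_t\in\mathcal A_t$ from the policy.
3. The learner receives the reward $r_t$.
4. The learner may *inspect* the round, which reveals $\mathcal A_t$ and $a_t$.

Conditionally on everything that precedes it, $r_t$ has mean within $\epsilon$ of $\langle a_t,\theta_\star\rangle$ and second moment at most $\sigma^2$. Here $\theta_\star\in\Theta$ is unknown, while $\epsilon\in[0,1]$ and $\sigma\ge1$ are known. The *standard model* has $\epsilon=0$ and $\sigma^2=2$, which covers 1-sub-Gaussian noise. The regret is

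$$R_T=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\langle a,\theta_\star\rangle-\langle a_t,\theta_\star\rangle\Big)\in[0,2T].$$

**Context Budget.** *Adversarial* contexts may depend on all earlier rounds, but not on the learner's randomness in the current round. *Stochastic* contexts are i.i.d. from an unknown $\mathcal D$. In the stochastic case the learner may also request independent samples from $\mathcal D$ at any time. A learner has *budget* $n$ if it makes at most $n$ inspections and sample requests in total.

**Discretization.** Fix a finite $\Theta'\subseteq\Theta$ such that each $\theta\in\Theta$ has some $\theta'\in\Theta'$ with $\sup_{a\in\mathbb A}|\langle a,\theta-\theta'\rangle|\le1/T$. By the volume bound for this seminorm, we can take $N=|\Theta'|\le(3T)^d$. We assume $N\ge2$, since otherwise one greedy policy has regret at most 2.

## 3 The Trade-off between Regret and Contexts

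### 3.1 Upper Bound

Let $a_{\mathcal A}(\phi)$ be the maximizer of $\langle a,\phi\rangle$ over $a\in\mathcal A$, with lexicographic tie-breaking. The loss from acting on $\phi$ when the truth is $\theta$ is

$$\delta_{\mathcal A}(\phi,\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle-\langle a_{\mathcal A}(\phi),\theta\rangle\in[0,2].$$

Let $d'\le d$ be the affine dimension of $\Theta'$. For a fully supported distribution $\mu$ on $\Theta'$, choose an affine map $z:\Theta'\to\mathbb R^{d'}$ with mean zero and identity covariance under $\mu$. Define

$$\Delta(\theta)=\mathbb E_{\phi\sim\mu}\,\delta_{\mathcal A}(\phi,\theta),\qquad 
Q(\theta)=\mathbb E_{\phi\sim\mu}\big[\langle z(\phi),z(\theta)\rangle\,\langle a_{\mathcal A}(\phi),\theta\rangle\big],\qquad 
\rho=\mathbb E_\mu\Delta. \tag{1}$$

These quantities depend only on $\mu$ and $\mathcal A$.

Fix a basis $\chi:\Theta'\to\mathbb R^{d'+1}$ of the affine functions on $\Theta'$. If $d'=d$, one can take $\chi(\theta)=(1,\theta)$. Set

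$$p=\frac n{2T},\qquad \eta=\frac1\sigma\sqrt{\frac{\log N}{dT}},\qquad \beta_0=\frac{\epsilon+T^{-1/2}}{\sqrt d},\qquad \beta=\eta\sigma^2+\beta_0,$$

and define the regularizer

$$F(\nu)=\Big(\frac1\eta+\frac4p\Big)\sum_{\theta\in\Theta'}\nu(\theta)\log\nu(\theta)-\frac{32}p\log\det\mathbb E_\nu[\chi\chi^\top].$$

**Algorithm 1 (Learning from few contexts).** For $t=1,\dots,T$:

1. Let $\mu_t$ maximize $\sum_{s<t}\langle\nu,u_s\rangle-F(\nu)$ over distributions $\nu$ on $\Theta'$. Let $z_t$ be the map $z$ for $\mu_t$.
2. Draw $\theta_t\sim\mu_t$, send the policy $\mathcal A\mapsto a_{\mathcal A}(\theta_t)$, and receive $r_t$. Put $x_t(\theta)=2r_t\langle z_t(\theta_t),z_t(\theta)\rangle$.
3. Draw $\xi_t\sim\mathrm{Bernoulli}(p)$, or set $\xi_t=0$ if the budget is spent. If $\xi_t=1$, inspect the round.
4. With $\Delta_t,Q_t$ given by (1) for $(\mu_t,\mathcal A_t)$, set

$$u_t(\theta)=\min\{x_t(\theta),1/\eta\}+\beta\|z_t(\theta)\|^2+\frac{\xi_t}p\big(\Delta_t(\theta)-2Q_t(\theta)\big).$$

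The score uses $\mathcal A_t$ only when $\xi_t=1$. For stochastic contexts, the *offline version* never inspects a round. In step 4 it replaces $\mathcal A_t$ by the next unused one of $n$ samples from $\mathcal D$.

**Theorem 1.** *On every domain and for adversarial contexts, Algorithm 1 has budget $n$ and satisfies*

$$\mathbb E R_T\le C\Big(\sigma\sqrt{dT\log N}+\epsilon\sqrt d\,T+\frac Tn(\log N+d\log T)\Big).$$

*For stochastic contexts, the offline version satisfies the same bound. In the standard model, with $N\le(3T)^d$, the bound is $O(d\sqrt{T\log T}+dT\log(T)/n)$.*

*Proof Outline.* Suppose that $\epsilon=0$ and $\theta_\star\in\Theta'$. The conditional mean of $x_t(\theta_\star)$ is then exactly $2Q_t(\theta_\star)$. Hence $x_t+\Delta_t-2Q_t$ has mean $\Delta_t(\theta_\star)$ at $\theta_\star$, which is the expected regret of the round. Under $\mu_t$, the functions $x_t,\Delta_t,Q_t$ average to $0,\rho_t,\rho_t$, so the score averages to $-\rho_t$.

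The entropy controls the importance-weighted $\Delta_t$ at expected cost $\rho_t/2$. The function $Q_t$ can be large, but it is quadratic, and the log-determinant controls it at expected cost $\rho_t/2$. The bonus $\beta\|z_t\|^2$ absorbs clipping and model error. Appendix A gives the complete proof. ∎

### 3.2 Lower Bound

**Theorem 2.** *Let $T\ge T_0$ and $d\ge C\log^2T$. There is a domain on which every learner with budget $n$ has*

$$\mathbb E R_T\ge c\min\Big\{\frac T{\log^2T},\ \frac{dT}{n\log^4T}\Big\}$$

*for some instance with stochastic contexts, $\epsilon=0$, rewards in $\{\pm1\}$ and at most two actions per context. If $\mathbb A$ and $\Theta$ must lie in the Euclidean unit ball, the same holds with the bound*

$$\mathbb E R_T\ge\frac{cT}{\log^3T}\min\Big\{\frac1{\sqrt n},\frac{\sqrt d}n\Big\}.$$

*Proof Outline.* Take $m$ of order $\log T$ and a hidden $v\in\{\pm1\}^m$. A context offers the zero action and an action indexed by $x\in\{\pm1\}^m$, whose mean reward is proportional to $\langle x,v\rangle^2-2$. We choose the law of $x$ so that the value of each fixed policy is almost independent of $v$. A learner that never sees such a context loses $\Omega(1/m^2)$ per occurrence.

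We place independent copies in $\lfloor d/m^2\rfloor$ orthogonal blocks, each occurring with probability at most $1/(6n)$. Each block stays unseen with probability at least $1/2$. Appendix B gives the complete proof. ∎

Some condition on $d$ is necessary. For constant $d$ and bounded rewards, Exp3 on the greedy policies of a coarse net has regret $\tilde O(T^{(d+1)/(d+2)})$ without seeing any context.

## 4 Implications

We work in the standard model unless stated otherwise.

### 4.1 The Number of Contexts

We need the usual hypercube bound (compare [15, Chapter 24]), stated for a limited number of rewards.

**Proposition 1.** *Suppose a learner sees all contexts and at most $k\ge1$ rewards, deciding whether to see each reward before it is revealed. Then $\mathbb ER_T\ge\frac T8\min\{1,d/\sqrt k\}$ on some instance in the unit ball with a fixed context.*

*Proof.* Let $d_0=\min\{d,\lfloor2\sqrt k\rfloor\}$. Use the actions $\{\pm d_0^{-1/2}\}^{d_0}$, rewards in $\{\pm1\}$, and $\theta_\star=\frac14\sqrt{d_0/k}\,v$ for a uniform sign vector $v$. All means lie in $[-1/2,1/2]$.

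Flipping $v_i$ changes each mean by $1/(2\sqrt k)$. The KL divergence between the two laws of the interaction is therefore at most $k\cdot\frac43\cdot\frac1{4k}=\frac13$. By Pinsker's inequality, coordinate $i$ of $a_t$ has the wrong sign with probability at least $1/4$. Each wrong sign costs $1/(2\sqrt k)$. Sum over $i$ and $t$. ∎

**Corollary 1.** *For $T\ge T_0$ and $d\ge C\log^2T$, the minimax expected regret with budget $n$, on the worst domain, is $\min\{T,d\sqrt T+dT/n\}$ up to powers of $\log T$. This holds for both stochastic and adversarial contexts.*

*Proof.* Combine Theorems 1 and 2 with Proposition 1 for $k=T$. ∎

In particular, a guarantee $\mathbb ER_T\le Ld\sqrt T$ with $Ld\sqrt T<cT/\log^2T$ requires $n\ge c\sqrt T/(L\log^4T)$.

**Corollary 2.** *For stochastic contexts, regret $O(d\sqrt{T\log T})$ is achievable in expectation by inspecting only the first $n=\lceil\sqrt{T\log T}\rceil$ rounds.*

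*Proof.* Play arbitrarily in those rounds, at cost at most $2n$. Then run the offline version on their contexts. ∎

### 4.2 Limited Reward Feedback

**Corollary 3.** *With at most $k$ rewards, where $1\le k\le T$, and at most $n$ contexts, one can achieve*

$$\mathbb ER_T=O\Big(dT\sqrt{\frac{\log T}k}+\frac{dT\log T}n\Big).$$

*Under the conditions of Corollary 1, the minimum of this bound and $T$ is optimal up to logarithms.*

*Proof.* Request each reward independently with probability $q=k/(2T)$. Give Algorithm 1 the value $r_t/q$ if it is requested, and zero otherwise. This preserves the mean and has second moment at most $4T/k$, so Theorem 1 applies. By Chebyshev's inequality, more than $k$ requests occur with probability at most $2/k$. Enforcing the limit thus adds at most $4T/k$ to the regret. The lower bound follows from Theorem 2 and Proposition 1. ∎

### 4.3 Misspecification, Sparsity and Privacy

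**Corollary 4.** *The following expected regret bounds are achievable with budget $n$.*

1. *With known misspecification $\epsilon$ and constant $\sigma$: $O(d\sqrt{T\log T}+\epsilon\sqrt d\,T+dT\log(T)/n)$.*
2. *With unit-ball actions and $s$-sparse unit-ball parameters: $\tilde O(\sqrt{dsT}+dT/n)$.*
3. *With stochastic contexts, rewards in $[-1,1]$ and $n$ public samples from $\mathcal D$, under $\varepsilon_0$-local differential privacy for $\varepsilon_0\le1$: $O(d\sqrt{T\log T}/\varepsilon_0+dT\log(T)/n)$.*

*Proof.* Part 1 is contained in Theorem 1. For part 2, take a net on each support, so that $\log N\le s\log(3dT)$. For part 3, run the offline version and let each agent report its reward plus Laplace noise of scale $2/\varepsilon_0$. This is the agent's only message, and it is $\varepsilon_0$-private with respect to both context and reward. Apply Theorem 1 with $\sigma=3/\varepsilon_0$. ∎

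## 5 Conclusions

Seeing only $n$ contexts costs an additive $dT/n$ in regret, up to logarithms, whether the contexts are stochastic or adversarial. Three questions remain open. For Euclidean domains and $n\ge d$, our bounds place the coefficient of $T/n$ between $\sqrt d$ and $d$. Like the reduction of [1], our algorithm enumerates a net, and we do not give a polynomial-time implementation. Finally, we do not know whether the rate $1/n$ extends to the adversarial losses of [3].

# Appendices

## A Proof of Theorem 1

Fix a fully supported $\mu$ with its map $z$, and put $y=(1,z)$. The coordinates of $y$ form an orthonormal basis of the affine functions in $L^2(\mu)$.

**Lemma 1.** *For every context, the quantities in (1) satisfy:*

*(a) $\mathbb E_\mu Q=\rho$ and $\mathbb E_\mu\Delta^2\le2\rho$.*

*(b) $Q(\theta)=y(\theta)^\top Ky(\theta)$ for a symmetric matrix $K$ with $\|K\|_F^2\le2\rho\le4$.*

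*Proof.* Let $\phi,\theta'$ be independent draws from $\mu$. Expanding the affine function $\theta\mapsto\langle a_{\mathcal A}(\phi),\theta\rangle$ in the basis $y$ gives $Q(\theta)=z(\theta)^\top Gy(\theta)$, where

$$G=\mathbb E\big[\langle a_{\mathcal A}(\phi),\theta'\rangle\,z(\phi)y(\theta')^\top\big]=-\mathbb E\big[\delta_{\mathcal A}(\phi,\theta')\,z(\phi)y(\theta')^\top\big].$$

The second equality holds because $\max_a\langle a,\theta'\rangle$ does not depend on $\phi$ and $\mathbb Ez(\phi)=0$. The products $z_i(\phi)y_j(\theta')$ are orthonormal. Bessel's inequality gives

$$\|G\|_F^2\le\mathbb E\delta_{\mathcal A}^2\le2\,\mathbb E\delta_{\mathcal A}=2\rho.$$

Adding a zero first row to $G$ and symmetrizing proves (b).

For any affine $\ell$, we have $\mathbb E_{\theta'}[\langle z(\phi),z(\theta')\rangle\ell(\theta')]=\ell(\phi)-\mathbb E_\mu\ell$. Taking $\ell=\langle a_{\mathcal A}(\phi),\cdot\rangle$ gives

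$$\mathbb E_\mu Q=\mathbb E\langle a_{\mathcal A}(\phi),\phi\rangle-\mathbb E\langle a_{\mathcal A}(\phi),\theta'\rangle=\rho,$$

because $\langle a_{\mathcal A}(\phi),\phi\rangle=\max_a\langle a,\phi\rangle$ and $\phi,\theta'$ have the same law. Finally, $0\le\Delta\le2$ implies $\Delta^2\le2\Delta$. ∎

For a distribution $\nu$, put $Y=\mathbb E_\nu[yy^\top]$ and $\mathrm{LD}(\nu,\mu)=\operatorname{tr}(Y-I)-\log\det Y$. Changing the basis from $\chi$ to $y$ changes $F$ by a constant. Its Bregman divergence is therefore

$$D_F(\nu,\mu)=\frac1\eta\mathrm{KL}(\nu\|\mu)+\frac4p\mathrm{KL}(\nu\|\mu)+\frac{32}p\mathrm{LD}(\nu,\mu). \tag{2}$$

The following stability estimates are standard.

**Lemma 2.** *Let $\gamma>0$.*

*(a) If $\gamma w\le1$ pointwise, then $\langle\nu-\mu,w\rangle-\gamma^{-1}\mathrm{KL}(\nu\|\mu)\le\gamma\,\mathbb E_\mu w^2$.*

*(b) If $M$ is symmetric and $\gamma\|M\|_{\rm op}\le1/2$, then $\langle\nu-\mu,y^\top My\rangle-\gamma^{-1}\mathrm{LD}(\nu,\mu)\le\gamma\|M\|_F^2$.*

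*Proof.* In (a), the maximum over $\nu$ is $\gamma^{-1}\log\mathbb E_\mu e^{\gamma w}-\mathbb E_\mu w$. Use $e^x\le1+x+x^2$ for $x\le1$.

In (b), the first term is $\operatorname{tr}(M(Y-I))$. Over all $Y\succ0$, the left side is maximized at $Y=(I-\gamma M)^{-1}$, with value $-\gamma^{-1}\log\det(I-\gamma M)-\operatorname{tr}M$. Use $-\log(1-x)-x\le x^2$ for $|x|\le1/2$. ∎

*Proof of Theorem 1.* We may assume $\sigma\sqrt{dT\log N}\le T$, since $R_T\le2T$. Then $\eta\sigma^2\le1$ and $\beta\le3$.

We analyze the algorithm without the budget cap. By Chebyshev's inequality, $\Pr(\sum_t\xi_t>n)\le2/n$. The cap therefore adds at most $4T/n$ to the expected regret.

**Step 1: the online inequality.** The function $F$ is convex, and its entropy term forces $\mu_t$ to have full support. Let $\Phi_t(\nu)=\sum_{s<t}\langle\nu,u_s\rangle-F(\nu)$. First-order optimality gives $\Phi_t(\nu)=\Phi_t(\mu_t)-D_F(\nu,\mu_t)$. Hence

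$$\Phi_{t+1}(\mu_{t+1})-\Phi_t(\mu_t)=\langle\mu_t,u_t\rangle+S_t,\qquad S_t=\max_\nu\big\{\langle\nu-\mu_t,u_t\rangle-D_F(\nu,\mu_t)\big\}.$$

Summing, for every $\nu$ and every $\tau\le T$,

$$\sum_{t\le\tau}\langle\nu,u_t\rangle\le F(\nu)-F(\mu_1)+\sum_{t\le\tau}\big(\langle\mu_t,u_t\rangle+S_t\big). \tag{3}$$

**Step 2: the context terms cancel.** Write $\rho_t,K_t,y_t$ for the quantities of Lemma 1 in round $t$. Split $u_t$ into the three terms

$$\min\{x_t,1/\eta\},\qquad \frac{\xi_t}p\Delta_t,\qquad y_t^\top M_ty_t,\quad\text{where } M_t=\beta\operatorname{diag}(0,I)-\frac{2\xi_t}pK_t.$$

Pair them, in order, with the three terms of (2). Lemma 2 applies with $\gamma=\eta$, $p/4$ and $p/32$, since $\Delta_t/4\le1$ and $\frac p{32}\|M_t\|_{\rm op}\le\frac{3+4}{32}$. By Lemma 1,

$$S_t\le\eta\,\mathbb E_{\mu_t}x_t^2+\frac{\xi_t\rho_t}{2p}+\frac p{32}\Big(2\beta^2d+\frac{16\xi_t\rho_t}{p^2}\Big)\le\eta\,\mathbb E_{\mu_t}x_t^2+\beta d+\frac{\xi_t\rho_t}p.$$

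Since $\mathbb E_{\mu_t}x_t=0$, Lemma 1(a) also gives $\langle\mu_t,u_t\rangle\le\beta d-\xi_t\rho_t/p$. Thus, on every sample path,

$$\langle\mu_t,u_t\rangle+S_t\le\eta\,\mathbb E_{\mu_t}x_t^2+2\beta d. \tag{4}$$

**Step 3: the expected score.** Let $\mathbb E_t$ condition on all earlier rounds and on $\mathcal A_t$. Under this conditioning, $\theta_t\sim\mu_t$. Since $z_t$ has identity covariance,

$$\mathbb E_tx_t(\theta)^2\le4\sigma^2\|z_t(\theta)\|^2. \tag{5}$$

Put $f_t(\phi)=\mathbb E_t[r_t\mid\theta_t=\phi]$ and $e(\theta)=\epsilon+\sup_{a\in\mathbb A}|\langle a,\theta_\star-\theta\rangle|\le3$. By Cauchy–Schwarz,

$$\mathbb E_tx_t(\theta)-2Q_t(\theta)=2\,\mathbb E_{\phi\sim\mu_t}\Big[\langle z_t(\phi),z_t(\theta)\rangle\big(f_t(\phi)-\langle a_{\mathcal A_t}(\phi),\theta\rangle\big)\Big]\ge-2e(\theta)\|z_t(\theta)\|.$$

For all real $x$, we have $\min\{x,1/\eta\}\ge x-\eta x^2/4$. Together with (5), $\mathbb E_t\xi_t=p$ and $\beta=\eta\sigma^2+\beta_0$, this gives

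$$\mathbb E_tu_t(\theta)\ge\Delta_t(\theta)-2e(\theta)\|z_t(\theta)\|+\beta_0\|z_t(\theta)\|^2\ge\Delta_t(\theta)-\frac{e(\theta)^2}{\beta_0}. \tag{6}$$

**Step 4: the comparator.** Choose $\theta_\circ\in\Theta'$ with $e(\theta_\circ)\le\epsilon+1/T$. Let $\nu$ mix the point mass at $\theta_\circ$, with weight $1-1/T$, and $\mu_1$, with weight $1/T$. Then $\mathbb E_\nu[\chi\chi^\top]\succeq T^{-1}\mathbb E_{\mu_1}[\chi\chi^\top]$, so

$$F(\nu)-F(\mu_1)\le\frac{\log N}\eta+\frac{4\log N+32(d+1)\log T}p.$$

Since $\Delta_t\ge0$ and $\beta_0^2d=(\epsilon+T^{-1/2})^2$, inequality (6) gives

$$\mathbb E_t\langle\nu,u_t\rangle\ge\frac12\Delta_t(\theta_\circ)-\frac{(\epsilon+1/T)^2+9/T}{\beta_0}\ge\frac12\Delta_t(\theta_\circ)-10\beta_0d.$$

Taking expectations in (3), and using (4) and (5), we obtain

$$\frac12\,\mathbb E\sum_{t=1}^T\Delta_t(\theta_\circ)\le\frac{\log N}\eta+6\eta\sigma^2dT+12\beta_0dT+\frac{4\log N+32(d+1)\log T}p. \tag{7}$$

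To justify integrability, first stop (3) just before the first round with $\max_\theta\|z_t(\theta)\|>L$. This condition is known at the start of that round. Then let $L\to\infty$ and use monotone convergence on the left of (7).

The conditional expected regret of round $t$ is $\Delta_t(\theta_\star)\le\Delta_t(\theta_\circ)+2/T$. Substituting $\eta$, $\beta_0$ and $p$ in (7) proves the bound.

**The offline version.** Steps 1 and 2 hold for whichever context is used in the score. Given the earlier rounds and the samples already used, the next sample has the same law as $\mathcal A_t$. The reward term and the context term enter $u_t$ additively, so the conditional mean of $u_t(\theta)$ is unchanged by the replacement. Thus (5) and (6) hold after averaging over $\mathcal A_t$, which is all that Step 4 uses. ∎

## B Proof of Theorem 2

### B.1 One Block

Let $m\ge10$ be even and put $\kappa=2e^{-m/13}\le1$. Identify $\mathbb R^{m^2}$ with the $m\times m$ matrices. For $x,v\in\{\pm1\}^m$, define

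$$a_x=\frac{xx^\top}m,\qquad \theta_v=\frac1{2m}\Big(vv^\top-\frac2mI\Big).$$

Then $\|a_x\|_F=1$ and $\|\theta_v\|_F\le1/2$. Moreover,

$$\langle a_x,\theta_v\rangle=\ell(\langle x,v\rangle),\qquad \ell(s)=\frac{s^2-2}{2m^2}.$$

The contexts are $\{0\}$ and the sets $\{0,a_x\}$. A policy is described by the probability $\psi(x)\in[0,1]$ with which it chooses $a_x$ from $\{0,a_x\}$.

**Lemma 3.** *There are context distributions $\mathcal D_v$ and numbers $V_0(\psi)\in[0,1]$ with the following property. Let $V(\psi,v)$ and $\Gamma(\psi,v)$ be the expected one-round reward and regret of $\psi$ on $(\mathcal D_v,\theta_v)$. For every fixed $\psi$ and uniform $v$,*

$$\mathbb E_v|V(\psi,v)-V_0(\psi)|\le\kappa,\qquad \mathbb E_v\Gamma(\psi,v)\ge\frac1{17m^2}.$$

*Proof.* Define

$$B(s)=\frac8\pi\int_{\pi/8}^{3\pi/8}\cos(\omega s)\,d\omega,\qquad q(s)=1-B(s).$$

Then $|B|\le B(0)=2$, and $B(s)=\frac{16}{\pi s}\cos\frac{\pi s}4\sin\frac{\pi s}8$ for $s\ne0$. In particular, $B(\pm2)=0$, $B(\pm4)<0$, and $|B(s)|<1$ for $|s|\ge6$. Hence $q(0)=-1$, and $0<q(s)\le3$ for all other even $s$. Since $\langle x,v\rangle$ is even, $q$ and $\ell$ have the same sign at each of its values.

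*The distribution.* Let $\lambda=1/(12m^{3/2})$. Give the context $\{0,a_x\}$ probability

$$\lambda\,2^{-m}\,\frac{q(\langle x,v\rangle)}{\ell(\langle x,v\rangle)},$$

and give the remaining mass to $\{0\}$. To see that this is valid, let $p_0=2^{-m}\binom m{m/2}$, which lies in $[(2m)^{-1/2},m^{-1/2}]$. For uniform $x$, each value of $\langle x,v\rangle$ has probability at most $p_0$. The assigned mass is therefore at most

$$2\lambda m^2p_0\Big(\frac12+6\sum_{j\ge1}\frac1{4j^2-2}\Big)\le12\lambda m^{3/2}=1.$$

By construction, with $x$ uniform,

$$V(\psi,v)=\lambda\,\mathbb E_x[\psi(x)q(\langle x,v\rangle)]. \tag{8}$$

*Rewards hide $v$.* For $\omega\in[\pi/8,3\pi/8]$, both $\cos\omega$ and $\sin\omega$ lie between 0 and $\cos(\pi/8)\le e^{-1/13}$. Also,

$$e^{i\omega\sum_jx_j}=\prod_j(\cos\omega+ix_j\sin\omega).$$

Expanding the product shows that every Fourier–Walsh coefficient $\hat B(S)$ of $x\mapsto B(\sum_jx_j)$ has absolute value at most $\kappa$. Put $V_0(\psi)=\lambda\,\mathbb E_x\psi(x)$. By (8), $V_0(\psi)-V(\psi,\cdot)$ is $\lambda$ times the convolution of $\psi$ with this function. Parseval's identity gives

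$$\mathbb E_v\big(V(\psi,v)-V_0(\psi)\big)^2=\lambda^2\sum_S\hat\psi(S)^2\hat B(S)^2\le\kappa^2,$$

which implies the first claim.

*Not knowing $v$ is costly.* Let $\bar q=1-\hat B(\emptyset)\ge0$. This is the mean of $q(\langle x,v\rangle)$ over either argument. The optimal policy chooses $a_x$ exactly when $\langle x,v\rangle\ne0$, so by (8) its value is $\lambda(\bar q+p_0)$. On the other hand, $\mathbb E_vV(\psi,v)=\lambda\bar q\,\mathbb E_x\psi\le\lambda\bar q$. The difference is at least $\lambda p_0\ge1/(17m^2)$. ∎

### B.2 Many Rare Blocks

Take $m=2\lceil13\log T\rceil$, so that $\kappa\le2/T^2$. For $C$ large enough, $d\ge m^2$. Fix an integer $1\le b\le d/m^2$ and put $\alpha=\min\{1/b,1/(6n)\}$.

Place $b$ copies of the construction in orthogonal coordinate blocks. Draw $v_1,\dots,v_b$ independently and uniformly, and let $\theta_\star=(\theta_{v_1},\dots,\theta_{v_b})$. To draw a context, first draw a label $J$ that equals each $j\in\{1,\dots,b\}$ with probability $\alpha$, and equals 0 otherwise. If $J=j\ge1$, draw the context from $\mathcal D_{v_j}$ in block $j$. If $J=0$, use $\{0\}$.

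Rewards lie in $\{\pm1\}$ and have the prescribed means, all of which are in $[-1/2,1/2]$. The domain consists of all actions and parameters that can occur.

Let $\psi_{t,j}$ describe the learner's round-$t$ policy on block $j$. Averaging also over the hidden vectors,

$$\mathbb ER_T=\alpha\sum_{t=1}^T\sum_{j=1}^b\mathbb E\,\Gamma(\psi_{t,j},v_j). \tag{9}$$

Fix $j$. Call block $j$ *exposed* once an inspected round or a requested sample has label $j$.

**Exposure has probability at most $1/2$.** A requested sample has label $j$ with probability $\alpha$. An inspection may depend on the current reward. However, given any label, each reward value has probability in $[1/4,3/4]$. By Bayes' rule, given the hidden vectors and everything the learner has seen, including $r_t$, the current label is $j$ with probability at most $3\alpha$. The expected number of inspections and samples with label $j$ is thus at most $3\alpha n\le1/2$.

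**Before exposure, rewards reveal almost nothing.** Generate each round in the following equivalent order: the policy, the label, the reward given the label, and finally, if the round is inspected, the context and action given the label and reward. When the label is $j$, the reward has mean $V(\psi_{t,j},v_j)$.

Define a reference process by making two changes:

- Rewards with label $j$ have mean $V_0$ of the current policy.
- The process halts as soon as block $j$ is exposed, before the context is revealed.

The reference process is independent of $v_j$. Let $I_t$ indicate that it is still running when the round-$t$ policy is chosen, and let $\psi'_t$ be that policy on block $j$.

Run the two processes with the same random numbers, generating each reward by thresholding a common uniform variable. Before the reference halts, they can diverge only through a reward with label $j$. By Lemma 3 and independence,

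$$\Pr(\text{divergence})\le\sum_t\mathbb E\big[I_t\,|V(\psi'_t,v_j)-V_0(\psi'_t)|\big]\le T\kappa.$$

It follows that $\Pr(I_t=1)\ge1/2-T\kappa$. Since $0\le\Gamma\le1$, a second application of Lemma 3 gives

$$\mathbb E\,\Gamma(\psi_{t,j},v_j)\ge\mathbb E[I_t\,\Gamma(\psi'_t,v_j)]-T\kappa\ge\frac{1/2-T\kappa}{17m^2}-T\kappa\ge\frac1{68m^2}$$

for $T\ge T_0$. Substituting in (9),

$$\mathbb ER_T\ge\frac T{68m^2}\min\Big\{1,\frac b{6n}\Big\}. \tag{10}$$

Some fixed choice of the hidden vectors attains at least this average. Taking $b=\lfloor d/m^2\rfloor$ proves the first bound.

For the Euclidean bound, multiply $\theta_\star$ by $b^{-1/2}$ and keep the context distribution. All actions and parameters now lie in the unit ball. The quantities $V$, $V_0$ and $\Gamma$ are multiplied by $b^{-1/2}$, and the exposure and divergence bounds still hold. Thus (10) holds with an extra factor $b^{-1/2}$. Taking $b=\min\{n,\lfloor d/m^2\rfloor\}$ gives $\mathbb ER_T\ge T\sqrt b/(408m^2n)$, which proves the second bound. ∎
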